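\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Event-triggered bipartite consensus of cyclic linear agents with a static gain: odd traces and the best guaranteed inter-event time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how large a minimum inter-event time (MIET) can be guaranteed in bipartite consensus of linear agents on a connected, undirected, structurally balanced graph with Laplacian eigenratio $\kappa$. We optimize the standard predictor-based protocol over all common static gains and all triggering rules that remain correct when agents broadcast early. For controllable, exponentially unstable agents with a cyclic matrix $A$, which covers the single-input case, we find the optimum up to constant factors, provided that $\kappa$ is large and consecutive nonzero Laplacian eigenvalues have bounded ratios. If $\tr A<0$, the optimum has order $\kappa^{-1/2}$. If $\tr A\geq0$, it has order $\kappa^{-1/2-1/(2\ell)}$, where $\ell\leq\infty$ is the first odd power with $\tr A^\ell\neq0$. An asynchronous integral-type trigger attains these orders. Under the same conditions, the customary Riccati gains never exceed order $\kappa^{-1}$.
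\end{abstract}

\begin{IEEEkeywords}
bipartite consensus, integral-based event-triggered control, minimum inter-event time, fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}
The consensus problem for a multi-agent system (MAS) asks for local feedback that brings all agents to a common trajectory. When some interactions are antagonistic, the network is a signed graph and the goal becomes bipartite consensus, in which two camps approach opposite trajectories \cite{A}.

Event-triggered control reduces the communication needed for this task by letting each agent decide when to broadcast \cite{DFJ,GCC,NGC}. An implementation needs a positive minimum inter-event time (MIET), and much work has gone into combining this property with exact convergence. Dynamic triggers achieve both for single integrators \cite{BN}, for adaptive protocols \cite{QW} and for distributed observers \cite{LLL}. Integral-based triggers, introduced in \cite{MGM}, achieve both for general linear agents. This was shown by Zhang, Lunze and Wang \cite{ZLW} for consensus and by Chung, Trinh and Choi \cite{CTC} for bipartite consensus.

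The authors of \cite{CTC} point out that a large MIET and convergence are competing goals. Their theorem gives some positive MIET for a gain obtained from a Riccati inequality. It leaves open how large the MIET can be, and whether such a gain is a good choice. Both questions matter most in large networks, where the Laplacian eigenratio $\kappa=\lambda_N/\lambda_2$ is often large.

The closest known limitation is due to You and Xie \cite{YX}. For controllable single-input discrete-time agents without stable modes, a common static consensus gain exists exactly when the product of the moduli of the eigenvalues is less than $(\kappa+1)/(\kappa-1)$. For sampled unstable agents this allows periods of order $1/\kappa$. Dynamic filters designed by gain margin optimization relax the condition \cite{GML,QQC}, and delay margins of first-order agents are studied in \cite{Ma}. A dependence on $\sqrt\kappa$ is familiar from accelerated averaging, with synchronous rounds \cite{O} or random clocks \cite{EHM}. Agents that are not exponentially unstable can be handled by low gain \cite{Lin,WSSGY}.

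We show that the order $1/\kappa$ is only the first of infinitely many possibilities for a static gain. Which one occurs is decided by the odd traces $\tr A,\tr A^3,\dots$ of the agent matrix, to which stable and unstable modes both contribute. To our knowledge this classification is new even for periodic sampling.

\textit{Statement of contributions:} We use the protocol of \cite{CTC}, with one static gain for all agents, on a connected, undirected, structurally balanced graph. The agents are controllable and exponentially unstable. Our upper bounds concern triggering rules that remain correct under early broadcasts. They require that $\kappa$ is large and that consecutive nonzero Laplacian eigenvalues have bounded ratios, as on paths, cycles and square grids.
\begin{enumerate}
\item For cyclic $A$, we give a formula for the best guaranteed MIET $\tau^*$ up to constant factors (Theorem \ref{T-main}). For a fixed agent it yields
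\begin{equation}\label{E-ladder}
\tau^*\asymp
\begin{cases}
\kappa^{-1}, & \tr A>0,\\
\kappa^{-(\ell+1)/(2\ell)}, & \tr A=0,\ \ell<\infty,\\
\kappa^{-1/2}, & \tr A<0 \text{ or } \ell=\infty,
\end{cases}
\end{equation}
where $\ell$ is the least odd integer with $\tr A^\ell\neq0$. All of the exponents $1,\frac23,\frac35,\frac47,\dots$ and their limit $\frac12$ occur.

\item The lower bound is attained by a local, asynchronous integral trigger whose design uses only $\lambda_2$ and $\lambda_N$ from the graph. The upper bound holds for each individual graph as above, even if the gain is tuned to that graph and the trigger is centralized.

\item Riccati gains, such as those of \cite{GCC,CTC}, are limited to order $1/\kappa$. In contrast, a first-order lag at the input gives order $\kappa^{-1/2}$ for every controllable agent, cyclic or not (Corollaries \ref{C-Riccati} and \ref{C-lag}). On a path with $N$ agents this replaces $N^{-2}$ by $N^{-1}$.
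\end{enumerate}

Section II fixes the notation and the problem. Section III contains the results and their proofs. Section IV works out three examples, and Section V concludes.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the $H^\infty$ norm. For a signal $v$, we put $\|v\|_{[0,t]}^2=\int_0^t\|v(s)\|^2ds$. The spectral radius of $A\in\R^{n\times n}$ is $\rho$, and the largest real part of its eigenvalues is $a$. The matrix $A$ is \textit{cyclic} if each eigenvalue has geometric multiplicity one. This holds if the eigenvalues are distinct, and also if $(A,B)$ is controllable with one input. We write $f\asymp g$ if $f/g$ lies between two positive constants. The constants $c,C>0$ may change from line to line.

\subsection{Graphs}
Let $\cG$ be a signed graph on $N\geq2$ vertices with weights $w_{ij}=w_{ji}$ and $w_{ii}=0$. Its Laplacian is $L=\diag(\sum_j|w_{ij}|)-(w_{ij})$. The graph is \textit{structurally balanced} if there are signs $\sigma_i\in\{1,-1\}$ with $\sigma_i\sigma_jw_{ij}\geq0$ for all $i,j$. With $D=\diag(\sigma_i)$, the matrix $L_D=DLD$ is then the ordinary Laplacian for the weights $|w_{ij}|$ \cite{A}. If $\cG$ is also connected, the eigenvalues are $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_N$. We put
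\[
\kappa=\lambda_N/\lambda_2,\qquad \eps=\kappa^{-1/2}.
\]

\begin{defn}
Let $q\geq2$. The spectrum of $\cG$ is \emph{$q$-dense} if $\lambda_{k+1}\leq q\lambda_k$ for $2\leq k<N$.
\end{defn}

A path with weights $\pm1$ has the eigenvalues $4\sin^2(k\pi/2N)$, $0\leq k<N$. Its spectrum is $4$-dense, and $\eps=\tan(\pi/2N)$. Balanced cycles and square grids with weights $\pm1$ also have $4$-dense spectra.

\subsection{Problem formulation}
The agents have the dynamics
\begin{equation}\label{E-agent}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\R^n,\quad u_i\in\R^m.
\end{equation}
Agent $i$ broadcasts its state at times $0=t_0^i<t_1^i<\cdots$ without a finite accumulation point. If $t_k^i$ is its last broadcast, we set $t_{k+1}^i=\infty$. On $[t_k^i,t_{k+1}^i)$ let $\hat x_i(t)=e^{A(t-t_k^i)}x_i(t_k^i)$. The protocol is
\begin{equation}\label{E-protocol}
u_i=-K\sum_{j=1}^N|w_{ij}|\big(\hat x_i-\sgn(w_{ij})\hat x_j\big).
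\end{equation}
An initial state and a choice of broadcast times determine an \textit{execution}. It achieves \textit{bipartite consensus} if $\sigma_ix_i(t)-\sigma_jx_j(t)\to0$ for all $i,j$.

A \textit{triggering rule} attaches to each broadcast a deadline $d_k^i\in[t_k^i,\infty]$ for the next one. The deadline may depend on the graph and on the execution in any way. It is \textit{missed} if $t_{k+1}^i>d_k^i$. The usual event-triggered execution is the one with $t_{k+1}^i=d_k^i$.

\begin{defn}\label{D-guarantee}
A gain $K$ and a triggering rule \emph{guarantee the MIET $\tau$} if the following hold for every execution.
\begin{enumerate}
\item[(a)] We have $d_k^i\geq t_k^i+\tau$ whenever no deadline earlier than $d_k^i$ is missed.
\item[(b)] If no deadline is missed, then bipartite consensus is achieved.
\end{enumerate}
The supremum of such $\tau$ over all gains and rules is denoted by $\tau^*=\tau^*(A,B,\cG)$.
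\end{defn}

Condition (b) allows an agent to broadcast before its deadline. It holds whenever the convergence proof uses only the inequality that the trigger enforces between events, as the proof in \cite{CTC} does. It excludes schemes that rely on broadcasting at exactly the right moment.

Let $T^*$ be the supremum of the periods $T$ for which some gain achieves bipartite consensus from all initial states with $t_k^i=kT$. Then
\begin{equation}\label{E-periodic}
\tau^*\leq T^*.
\end{equation}
Indeed, suppose that $\tau$ is guaranteed and take $t_k^i=k\tau$. If a deadline were missed, there would be an earliest such deadline, and it would violate (a). Hence (b) applies.

\section{Main results}
We work under the following assumption.
\begin{assum}\label{A-main}
The pair $(A,B)$ is controllable. The graph $\cG$ is undirected, connected and structurally balanced.
\end{assum}

For $t\geq t_k^i$ put $e_i^k(t)=e^{A(t-t_k^i)}x_i(t_k^i)-x_i(t)$. Given $\beta>0$, the \textit{integral rule} is
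\begin{equation}\label{E-trigger}
\begin{split}
f_i^k(t)&=\int_{t_k^i}^t\big(\|Ke_i^k(s)\|^2-\beta\|u_i(s)\|^2\big)ds,\\
d_k^i&=\inf\{t>t_k^i: f_i^k(t)>0\}.
\end{split}
\end{equation}
This is the rule of \cite{CTC} with both signals weighted by $K$ and without the decaying offset. We also allow the designer to substitute $u_i=Fu_i'$ for a constant matrix $F$, and to apply \eqref{E-protocol} and \eqref{E-trigger} to the pair $(A,BF)$. The result is again a protocol of the form \eqref{E-protocol}.

We put
\[
G(s)=K(sI-A)^{-1}B,\qquad S_\lambda=(I+\lambda G)^{-1}.
\]
The first lemma is a small-gain argument of the kind that is standard for sampled-data systems \cite{Mi}.

\begin{lem}\label{L-small gain}
Suppose that $A-\lambda_kBK$ is Hurwitz for $k\geq2$ and that
\begin{equation}\label{E-small gain}
\int_0^\tau\|Ke^{At}B\|dt\leq\sqrt\beta<\frac1{\max_{k\geq2}\lambda_k\|S_{\lambda_k}\|_\infty}.
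\end{equation}
Then $K$ and the integral rule guarantee the MIET $\tau$.
\end{lem}
\begin{proof}
By variation of constants,
\[
Ke_i^k(t)=-\int_{t_k^i}^tKe^{A(t-s)}Bu_i(s)ds.
\]
Young's convolution inequality and \eqref{E-small gain} give $f_i^k(t)\leq0$ for $t\leq t_k^i+\tau$, whatever $u_i$ is. This proves (a). In particular, the event-triggered execution has no Zeno behavior, chattering included.

Suppose now that no deadline is missed. Let $z$, $v$ and $y$ be the stacks of the vectors $\sigma_ix_i$, $\sigma_iu_i$ and $\sigma_iK(\hat x_i-x_i)$. We have $f_i^k\leq0$ up to time $t_{k+1}^i$. Summing over $i$ and $k$ gives
\begin{equation}\label{E-IQC}
\|y\|_{[0,t]}\leq\sqrt\beta\,\|v\|_{[0,t]},\qquad t\geq0.
\end{equation}
Let $\tilde z_k,\tilde v_k,\tilde y_k$ be the components of these signals in an orthonormal eigenbasis of $L_D$. Then
\begin{equation}\label{E-modes}
\begin{split}
\dot{\tilde z}_k&=(A-\lambda_kBK)\tilde z_k-\lambda_kB\tilde y_k,\\
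\tilde v_k&=-\lambda_k(K\tilde z_k+\tilde y_k).
\end{split}
\end{equation}
Thus $\tilde v_1=0$, and for $k\geq2$ the transfer matrix from $\tilde y_k$ to $\tilde v_k$ is $-\lambda_kS_{\lambda_k}$. By Parseval's identity and causality,
\[
\|v\|_{[0,t]}\leq C\|z(0)\|+\max_{k\geq2}\lambda_k\|S_{\lambda_k}\|_\infty\|y\|_{[0,t]},
\]
with $C$ independent of $t$. Together with \eqref{E-small gain} and \eqref{E-IQC}, this shows that $v$ and $y$ are square integrable on $[0,\infty)$. The state of a Hurwitz system with a square integrable input tends to zero. Hence $\tilde z_k(t)\to0$ for $k\geq2$, which is (b).
\end{proof}

Next we introduce the quantity that governs $\tau^*$.

\begin{defn}\label{D-Omega}
Put $\gamma=\max\{0,-\tr A\}$. A number $\Omega>0$ is \emph{admissible} for $A$ if $\Omega\geq\rho$ and
\begin{equation}\label{E-admissible}
|\tr A^j|\leq(\eps\Omega+\gamma)\,\Omega^{j-1}\quad\text{for all odd } j\leq n.
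\end{equation}
If $\rho>0$, the least admissible number is denoted by $\Omega(A,\kappa)$.
\end{defn}

Every number above an admissible one is admissible. Since $|\tr A^j|\leq n\rho^j$, every positive $\Omega\geq n\rho\sqrt\kappa$ is admissible. If $\tr A<0$, then \eqref{E-admissible} is automatic for $j=1$, and
\begin{equation}\label{E-Omega negative}
\rho\leq\Omega(A,\kappa)\leq\rho\sqrt{n\rho/\gamma}.
\end{equation}
If $\tr A\geq0$, then
\begin{equation}\label{E-Omega positive}
\Omega(A,\kappa)=\max\Big\{\rho,\ \max_{j\leq n,\ j\text{ odd}}\big(\sqrt\kappa\,|\tr A^j|\big)^{1/j}\Big\}.
\end{equation}

We now construct the gain. When the odd traces are small, the rescaled characteristic polynomial is nearly even or nearly odd. Feedback can then turn each mode into a system of almost lossless oscillators, whose highest frequency grows only like $\sqrt\lambda$. A damping term of relative size $\eps$ stabilizes them. The proof uses Foster's partial fraction form of a lossless impedance \cite{Fo}.

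\begin{lem}\label{L-gain}
Let $m=1$ and let $\Omega$ be admissible for $A$. There is a gain $K$ such that $A-\lambda BK$ is Hurwitz for all $\lambda\in[\lambda_2,\lambda_N]$ and
\begin{align}
\lambda\|S_\lambda\|_\infty&\leq C\lambda_N, && \lambda_2\leq\lambda\leq\lambda_N,\label{E-S bound}\\
|Ke^{At}B|&\leq \frac{C\,\Omega}{\eps\lambda_N}, && 0\leq t\leq\eps/\Omega.\label{E-kernel bound}
\end{align}
Here $C$ depends only on $n$.
\end{lem}
\begin{proof}
All constants in this proof depend only on $n$. We will choose three of them, $\mu_0\geq1$, $M\geq2$ and $R\geq2$, in this order.

\textit{Step 1: rescaling.} Put
\[
\alpha=\frac\gamma n,\quad W=M\Omega,\quad \eta=\frac\alpha W,\quad X=\frac{A+\alpha I}{W},
\]
and $\zeta=(s+\alpha)/W$. The half-plane $\re s\geq0$ becomes $\re\zeta\geq\eta$. Since $\alpha\leq\rho\leq\Omega$, we have $\eta\leq1$, and the roots of $p(\zeta)=\det(\zeta I-X)$ lie in the closed unit disc. Note that $\det(sI-A)=W^np(\zeta)$.

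By \eqref{E-admissible}, $\tr(A+\alpha I)=\max\{\tr A,0\}\leq\eps\Omega$. For odd $j$ with $3\leq j\leq n$,
\begin{align*}
|\tr(A+\alpha I)^j|&\leq|\tr A^j|+nj\alpha(2\Omega)^{j-1}\\
&\leq C(\eps\Omega+\alpha)\Omega^{j-1}.
\end{align*}
Hence $|\tr X^j|\leq C(\eps+\eta)/M$ for all odd $j\leq n$.

Write $p=E+O$, where $E$ collects the terms $\zeta^{n-j}$ with $j$ even. By Newton's identities, the coefficient of $\zeta^{n-j}$ is a polynomial of weight $j$ in $\tr X,\dots,\tr X^j$. If $j$ is odd, each of its monomials contains an odd trace. All traces of powers of $X$ are bounded by $n$. Therefore
\begin{equation}\label{E-O bound}
|O(\zeta)|\leq \frac CM(\eps+\eta)(1+|\zeta|)^{n-1},
\end{equation}
with $C$ independent of $M$.

\textit{Step 2: the gain.} Let $\omega_j=2j-n$ and
\[
H(\zeta)=\prod_{j=1}^{n-1}(\zeta-\ii\omega_j).
\]
This is a real polynomial with the parity of $n-1$. By controllability, every real polynomial of degree less than $n$ is the numerator of $G$ for some $K$. We choose $K$ so that
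\begin{equation}\label{E-gain}
G(s)=\frac{\mu_0}{\lambda_2}\,\frac{H'(\zeta)+\eps H(\zeta)}{p(\zeta)}.
\end{equation}
For $\lambda\in[\lambda_2,\lambda_N]$ put $\mu=\mu_0\lambda/\lambda_2\geq\mu_0$ and
\[
\chi_0=E+\mu(H'+\eps H),\qquad \chi=\chi_0+O.
\]
Then $\det(sI-A+\lambda BK)=W^n\chi(\zeta)$ and $S_\lambda=p/\chi$.

\textit{Step 3: a lower bound for $\chi$.} The function $E/H$ is real and odd, so it is purely imaginary on the imaginary axis. Its polynomial part is therefore $\zeta$, and its residues $r_j$ at the points $\ii\omega_j$ are real. They satisfy $|r_j|\leq C$, independently of $M$. We obtain
\[
\frac{\chi_0(\zeta)}{H(\zeta)}=\zeta+\mu\eps+\sum_{j=1}^{n-1}\frac{r_j+\mu}{\zeta-\ii\omega_j}.
\]
If $\mu_0\geq\max_j|r_j|$, the real part of the right side is at least $\eta+\mu\eps$ when $\re\zeta\geq\eta$ and $H(\zeta)\neq0$.

Since $|H'(\ii\omega_j)|\geq1$, we can fix small discs around the points $\ii\omega_j$ on which $|H'|-|H|\geq1/2$. Outside these discs, $|H(\zeta)|\geq c(1+|\zeta|)^{n-1}$. Inside them, if $\mu_0$ is large enough,
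\[
|\chi_0|\geq\mu/2-|E|\geq\mu/4\geq(\eta+\mu\eps)/8.
\]
Fix such a $\mu_0$. In both regions we get $|\chi_0(\zeta)|\geq c(\eta+\mu\eps)(1+|\zeta|)^{n-1}$ for $\re\zeta\geq\eta$, with $c$ independent of $M$. By \eqref{E-O bound}, we can now fix $M$ so large that
\begin{equation}\label{E-chi bound}
|\chi(\zeta)|\geq \tfrac c2\,\mu\eps\,(1+|\zeta|)^{n-1},\qquad\re\zeta\geq\eta.
\end{equation}
In particular, $A-\lambda BK$ is Hurwitz.

\textit{Step 4: the two estimates.} For $|\zeta|\geq2$ we have $|p(\zeta)|\geq(|\zeta|/2)^n$. Thus \eqref{E-gain} gives $\lambda_N|G(s)|\leq C(|\eps\zeta|^{-2}+|\eps\zeta|^{-1})$. We fix $R$ so that
\begin{equation}\label{E-high frequency}
\lambda_N|G(s)|\leq1/2\qquad\text{for }|\zeta|\geq R/\eps.
\end{equation}
In this region $|S_\lambda|\leq2$. For $|\zeta|\leq R/\eps$ and $\re\zeta\geq\eta$, we use \eqref{E-chi bound} and $|p(\zeta)|\leq(1+|\zeta|)^n$ to get
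\[
\lambda|S_\lambda|\leq\frac{C\lambda(1+|\zeta|)}{\mu\eps}\leq\frac{C\lambda_2}{\eps^2}=C\lambda_N.
\]
This proves \eqref{E-S bound}. Finally,
\[
Ke^{At}B=\frac1{2\pi\ii}\oint_{|s+\alpha|=RW/\eps}G(s)e^{st}ds.
\]
On this circle, $|e^{st}|\leq e^{RM}$ for $0\leq t\leq\eps/\Omega$. So \eqref{E-kernel bound} follows from \eqref{E-high frequency}.
\end{proof}

To treat several inputs we use a \textit{triangular form} of $(A,B)$. This is a choice of a basis and of a matrix $F$ such that $A$ is block upper triangular with diagonal blocks $A_1,\dots,A_r$, and $BF=\diag(b_1,\dots,b_r)$, where each $(A_j,b_j)$ is a controllable single-input pair.

Every controllable pair has such a form. Take the increasing chain of $A$-invariant subspaces generated by the first columns of $B$, discard the columns that add nothing, and include the remaining columns in a basis adapted to the chain. If $A$ is cyclic, one can take $r=1$, because $(A,BF)$ is then controllable for some vector $F$ \cite{Wo}.

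\begin{lem}\label{L-lower}
Let $\Omega$ be admissible for each diagonal block of a triangular form of $(A,B)$. Then the integral rule, with suitable parameters, guarantees the MIET $c\,\eps/\Omega$, where $c$ depends only on $n$.
\end{lem}
\begin{proof}
Let $K_j$ be the gain of Lemma \ref{L-gain} for $(A_j,b_j)$. Let $C\geq1$ be a constant for which \eqref{E-S bound} and \eqref{E-kernel bound} hold in all dimensions up to $n$. Put $\Theta=\diag(\theta,\theta^2,\dots,\theta^r)$ with $\theta>0$. We use the input matrix $B'=BF\Theta$ and the gain $K'=\Theta^{-1}\diag(K_1,\dots,K_r)$.

For $k\geq2$, the matrix $A-\lambda_kB'K'$ is block triangular and Hurwitz. The matrices $S_{\lambda_k}(s)$ and $K'e^{At}B'$ are upper triangular. Their diagonal entries are those of the single-input designs, and their $(i,j)$ entries are proportional to $\theta^{j-i}$. For small $\theta$, the bounds \eqref{E-S bound} at $\lambda_2,\dots,\lambda_N$ and \eqref{E-kernel bound} therefore hold with $2C$ in place of $C$. Now apply Lemma \ref{L-small gain} with $\sqrt\beta=1/(4C\lambda_N)$ and $\tau=\eps/(8C^2\Omega)$.
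\end{proof}

We turn to the upper bound. Let
\[
\Lambda=\{\lambda_k/\lambda_N: 2\leq k\leq N\}\subset[\eps^2,1].
\]
If all agents broadcast with period $T$, the modes in \eqref{E-modes} satisfy $\tilde z_k(jT)=\Phi_\lambda^j\tilde z_k(0)$, where $\lambda=\lambda_k/\lambda_N$ and
\begin{equation}\label{E-Phi}
\Phi_\lambda=e^{AT}-\lambda\Gamma,\quad
\Gamma=\lambda_N\!\int_0^T\! e^{A(T-s)}BKe^{As}ds.
\end{equation}
So bipartite consensus from all initial states forces $\Phi_\lambda$ to be Schur stable for all $\lambda\in\Lambda$. We will carry this information from $\Lambda$ to the open loop $\lambda=0$ by polynomial interpolation. Put $\bar n=n(n+1)$ and $Q=q^{2\bar n+1}$.

\begin{lem}\label{L-interpolation}
Let the spectrum of $\cG$ be $q$-dense and let $\eps^2\leq r\leq1/Q$. Let $\psi$ be a complex polynomial of degree at most $\bar n$ with $|\psi|\leq b$ on $\Lambda\cap[r,Qr]$. Then the coefficients of $x\mapsto\psi(rx)$ are bounded by $Cb$, where $C$ depends only on $n$ and $q$. In particular,
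\[
|\psi(0)|\leq Cb,\qquad|\psi(\lambda)-\psi(0)|\leq Cb\lambda/r
\]
for $0\leq\lambda\leq Qr$.
\end{lem}
\begin{proof}
For $0\leq j\leq\bar n$, the interval $[q^{2j}r,q^{2j+1}r]$ lies in $[\eps^2,1]$, so it contains a point of $\Lambda$. After division by $r$, these $\bar n+1$ points lie in $[1,Q]$ and have mutual distances at least $1$. The claim follows from Lagrange's formula.
\end{proof}

Taking $r=1/Q$, we get for $\kappa\geq Q$
\begin{equation}\label{E-global}
|\psi(\lambda)-\psi(0)|\leq C\lambda\max_\Lambda|\psi|,\qquad0\leq\lambda\leq1.
\end{equation}

\begin{lem}\label{L-upper}
Let $a>0$ and let the spectrum of $\cG$ be $q$-dense. There are $\kappa_0$ and $C$, depending only on $n$, $q$ and $\rho/a$, with the following property. Let $\kappa\geq\kappa_0$ and $T>0$, and let $\Gamma$ be any real matrix such that $\Phi_\lambda=e^{AT}-\lambda\Gamma$ is Schur stable for all $\lambda\in\Lambda$. Then $\rho T\leq1$ and
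\[
T\leq C\eps/\Omega(A,\kappa).
\]
\end{lem}
\begin{proof}
Constants in this proof depend only on $n$, $q$ and $\rho/a$. Let $\varphi_1,\dots,\varphi_n$ be the eigenvalues of $\Phi_\lambda$. They satisfy $|\varphi_i|<1$ when $\lambda\in\Lambda$.

\textit{Step 1: $T$ is small.} Let $\nu$ be an eigenvalue of $A$ with $\re\nu=a$, and put
\[
\psi_0(\lambda)=\det(e^{\nu T}I-\Phi_\lambda).
\]
Then $\psi_0(0)=0$, and on $\Lambda$ we have
\begin{equation}\label{E-psi0}
(e^{aT}-1)^n\leq|\psi_0|\leq(e^{aT}+1)^n.
\end{equation}
Applying \eqref{E-global} at $\lambda=\eps^2\in\Lambda$ gives $\tanh^n(aT/2)\leq C\eps^2$. For large $\kappa_0$ it follows that $(\rho T)^2\leq1/Q$.

\textit{Step 2: location of the eigenvalues.} For $j=1,2$, the polynomial $\psi_j(\lambda)=\tr(I-\Phi_\lambda)^j$ is bounded by $4n$ on $\Lambda$, and $|\psi_j(0)|\leq C(\rho T)^j$. By \eqref{E-global}, $|\psi_j(\lambda)|\leq C((\rho T)^j+\lambda)$ on $[0,1]$. For $\lambda\in\Lambda$, the numbers $1-\re\varphi_i$ are positive and their sum is $\psi_1(\lambda)$. Therefore
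\begin{equation}\label{E-location}
\begin{split}
\sum_i|1-\varphi_i|^2&=2\sum_i(1-\re\varphi_i)^2-\psi_2(\lambda)\\
&\leq2\psi_1(\lambda)^2+|\psi_2(\lambda)|\\
&\leq C\big((\rho T)^2+\lambda\big),\qquad\lambda\in\Lambda.
\end{split}
\end{equation}

\textit{Step 3: the square-root bound.} We claim that
\begin{equation}\label{E-square root}
\rho T\leq C\eps.
\end{equation}
Put $r=(\rho T)^2$. We may assume that $r\geq\eps^2$. On $\Lambda\cap[r,Qr]$, \eqref{E-location} gives $|e^{\nu T}-\varphi_i|\leq C\rho T$, and hence $|\psi_0|\leq C(\rho T)^n$. By \eqref{E-psi0} and Lemma \ref{L-interpolation},
\[
(aT)^n\leq|\psi_0(\eps^2)|\leq C(\rho T)^n\eps^2/r.
\]
This proves \eqref{E-square root}.

\textit{Step 4: the slow modes are weakly damped.} Put $\Delta(\lambda)=\det\Phi_\lambda$ and $\delta=\gamma T+\eps^2$. Since $\gamma\leq n\rho$, \eqref{E-square root} gives $\delta\leq C\eps$. We have $|\Delta|<1$ on $\Lambda$ and $\Delta(0)=e^{T\tr A}\geq1-\gamma T$. Let $\lambda\in\Lambda\cap[\eps^2,Q\eps^2]$. By \eqref{E-global}, for large $\kappa_0$,
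\[
1>|\varphi_i|\geq|\Delta(\lambda)|\geq1-C\delta\geq1/2.
\]
Put $\xi_i=\varphi_i-1/\varphi_i$. Then $\re\xi_i=(1-|\varphi_i|^{-2})\re\varphi_i$, so $|\re\xi_i|\leq C\delta$. Moreover $|\xi_i|\leq4|1-\varphi_i|\leq C\eps$, by \eqref{E-location} and \eqref{E-square root}. For odd $j$, factoring $\xi_i+\bar\xi_i$ out of $\xi_i^j+\bar\xi_i^{\,j}$ gives
\begin{equation}\label{E-odd power}
|\re\xi_i^j|\leq j|\re\xi_i|\,|\xi_i|^{j-1}\leq C\delta\eps^{j-1}.
\end{equation}

\textit{Step 5: the odd traces.} For odd $j\leq n$, define
\[
U_j(\lambda)=\tr\big[(\Delta(\lambda)\Phi_\lambda-\adj\Phi_\lambda)^j\big].
\]
This is a real polynomial of degree at most $(n+1)j\leq\bar n$. It equals $\Delta^j\tr[(\Phi_\lambda-\Phi_\lambda^{-1})^j]$ wherever $\Phi_\lambda$ is invertible. By \eqref{E-odd power}, $|U_j|\leq C\delta\eps^{j-1}$ on $\Lambda\cap[\eps^2,Q\eps^2]$. Lemma \ref{L-interpolation} with $r=\eps^2$ gives $|U_j(0)|\leq C\delta\eps^{j-1}$. On the other hand,
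\[
U_j(0)=e^{jT\tr A}\tr\big[(2\sinh TA)^j\big].
\]
Since $\rho T\leq1$, the exponential factor is at least $e^{-n^2}$. The trace differs from $(2T)^j\tr A^j$ by at most $C(\rho T)^{j+2}$, which is at most $C\delta\eps^{j-1}$ by \eqref{E-square root}. Hence
\[
T^j|\tr A^j|\leq C(\gamma T+\eps^2)\eps^{j-1}.
\]

Put $\Omega_0=\eps/T$. We have found $C_1\geq1$ such that $\rho\leq C_1\Omega_0$ and
\[
|\tr A^j|\leq C_1(\eps\Omega_0+\gamma)\Omega_0^{j-1}\quad\text{for odd }j\leq n.
\]
It follows that $C_1\Omega_0$ satisfies \eqref{E-admissible} for $j\geq3$. It also does so for $j=1$, because either $\gamma=0$ or $|\tr A|=\gamma$. Thus $\Omega(A,\kappa)\leq C_1\eps/T$.
\end{proof}

\begin{thm}\label{T-main}
Consider the system \eqref{E-agent} with the protocol \eqref{E-protocol} under Assumption \ref{A-main}, and let guarantees be understood as in Definition \ref{D-guarantee}.
\begin{enumerate}
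\item If $a\leq0$, then the integral rule, with suitable parameters, guarantees any prescribed MIET.
\item If $a>0$ and $A$ is cyclic, then
\[
\tau^*\geq\frac{c}{\sqrt\kappa\;\Omega(A,\kappa)},
\]
where $c>0$ depends only on $n$. This MIET is guaranteed by the integral rule.
\item If $a>0$, the spectrum of $\cG$ is $q$-dense and $\kappa\geq\kappa_0$, then
\[
\tau^*\leq T^*\leq\frac{C}{\sqrt\kappa\;\Omega(A,\kappa)},
\]
where $\kappa_0$ and $C$ depend only on $n$, $q$ and $\rho/a$.
\end{enumerate}
\end{thm}
\begin{proof}
Part 2) is Lemma \ref{L-lower} with one block. Part 3) follows from \eqref{E-periodic}, \eqref{E-Phi} and Lemma \ref{L-upper}.

Part 1) is the usual low-gain argument. For $\theta>0$, let $P>0$ solve
\[
A^TP+PA-PBB^TP+\theta I=0.
\]
Since $a\leq0$, we have $P\to0$ as $\theta\to0$ \cite{Lin}. Take $K=B^TP/\lambda_2$. If $\mu=\lambda/\lambda_2\geq1$, then $\lambda K$ is the optimal regulator for the input weight $I/\mu$ and the state weight $\theta I+(\mu-1)PBB^TP$. So $A-\lambda BK$ is Hurwitz, and the return difference inequality \cite{AM} gives $\|S_\lambda\|_\infty\leq1$. For any $\tau$, condition \eqref{E-small gain} now holds with $\sqrt\beta=1/(2\lambda_N)$ when $\theta$ is small.
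\end{proof}

Let $\ell$ be the least odd integer with $\tr A^\ell\neq0$, and let $\ell=\infty$ if there is none. By Newton's identities, either $\ell\leq n$ or $\ell=\infty$. The second case means that the spectrum of $A$, counted with multiplicity, is symmetric about the origin. This is so for undamped mechanical systems.

\begin{cor}\label{C-ladder}
Fix $q$ and a controllable pair $(A,B)$ with $A$ cyclic and $a>0$. For graphs as in Assumption \ref{A-main} with $q$-dense spectrum and $\kappa\geq\kappa_0$, both $\tau^*$ and $T^*$ have the order given in \eqref{E-ladder}, with constants depending on $A$ and $q$. If $\tr A>0$, cyclicity is not needed.
\end{cor}
\begin{proof}
By \eqref{E-Omega negative} and \eqref{E-Omega positive}, $\Omega(A,\kappa)\asymp1$ if $\tr A<0$ or $\ell=\infty$, and $\Omega(A,\kappa)\asymp\kappa^{1/(2\ell)}$ otherwise. Now apply Theorem \ref{T-main}. For the last claim, use Lemma \ref{L-lower} with $\Omega=n\rho\sqrt\kappa$, which is admissible for every block.
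\end{proof}

\begin{cor}\label{C-Riccati}
Under the hypotheses of part 3) of Theorem \ref{T-main}, let $K=B^TP$, where $P>0$ and
\begin{equation}\label{E-Riccati}
A^TP+PA-2\lambda_2PBB^TP\leq0.
\end{equation}
Then no triggering rule guarantees a MIET larger than $C/(a\kappa)$ with this gain.
\end{cor}
\begin{proof}
Let $Ax=\nu x$ with $x\neq0$ and $\re\nu=a$. By \eqref{E-Riccati},
\[
a\,x^*Px\leq\lambda_2\|B^TPx\|^2\leq\lambda_2\tr(B^TPB)\,x^*Px.
\]
Hence $\tr(KB)\geq a/\lambda_2$. Suppose that the MIET $T$ is guaranteed. As in the proof of \eqref{E-periodic}, the period $T$ achieves bipartite consensus with this gain, so $\Phi_\lambda$ in \eqref{E-Phi} is Schur stable on $\Lambda$. Its determinant satisfies
\begin{equation}\label{E-derivative}
\Delta'(0)=-e^{T\tr A}\lambda_NT\tr(KB).
\end{equation}
By \eqref{E-global}, $|\Delta'(0)|\leq C$. By Lemma \ref{L-upper}, $e^{T\tr A}\geq e^{-n}$. Thus $a\kappa T\leq C$.
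\end{proof}

For cyclic agents with $\tr A\leq0<a$, Riccati gains therefore lose a factor of order at least $\kappa^{1/3}$ on these graphs. Theorem \ref{T-main} also suggests a remedy for an agent with an unfavorable trace: add a stable mode.

\begin{cor}\label{C-lag}
Let Assumption \ref{A-main} hold and let $a>0$. The matrix $A$ need not be cyclic. Take $F$ from a triangular form of $(A,B)$, and give each agent the input filter
\[
u_i=Fh_i,\qquad\dot h_i=-(n+1)\rho\,h_i+v_i,\qquad h_i(0)=0.
\]
Apply \eqref{E-protocol} to the agents with state $(x_i,h_i)$ and input $v_i$. Then the integral rule, with suitable parameters, guarantees the MIET $c/(\rho\sqrt\kappa)$, where $c$ depends only on $n$. The signed average $\bar z=\frac1N\sum_i\sigma_ix_i$ still satisfies $\dot{\bar z}=A\bar z$.
\end{cor}
\begin{proof}
The extended pair has a triangular form with the controllable blocks
\[
\begin{pmatrix}A_j&b_j\\0&-(n+1)\rho\end{pmatrix},\qquad\begin{pmatrix}0\\1\end{pmatrix}.
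\]
Each block has dimension at most $n+1$, spectral radius $(n+1)\rho$ and trace at most $-\rho$. By \eqref{E-Omega negative}, the number $(n+1)^2\rho$ is admissible for it, so Lemma \ref{L-lower} applies. Finally, $\sum_i\sigma_iv_i=0$ implies $\sum_i\sigma_ih_i=0$ at all times.
\end{proof}

\begin{rem}
If $(A,B)$ is only stabilizable, Theorem \ref{T-main} holds with $A$ replaced by its controllable part. For the lower bounds, extend $K$ by zero. For the upper bound, restrict $\Phi_\lambda$ to the controllable subspace. Also, since $\Gamma$ is arbitrary in Lemma \ref{L-upper}, the bound on the sampling period holds equally for a zero-order hold.
\end{rem}

\begin{rem}
Part 2) of Theorem \ref{T-main} can fail without cyclicity. Take $A=\diag(1,1,-3)$ and $B=I$. In the proof of Lemma \ref{L-upper}, the polynomial $\psi_0$ then has bounded coefficients and a zero of order at least two at the origin. So \eqref{E-psi0} gives $T^*\leq C\kappa^{-2/3}$ on the graphs of part 3), although $\tr A<0$.
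\end{rem}

\section{Examples}
The bounds in this section are derived analytically.

\textit{1) Inverted pendulums.} Let
\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad K=\frac2{\lambda_2}\begin{pmatrix}1&\eps\end{pmatrix}.
\]
With $\mu=\lambda/\lambda_2\in[1,\kappa]$, the closed-loop polynomial $s^2+2\mu\eps s+2\mu-1$ is Hurwitz. Put $x=2\mu/(1+\omega^2)$ and $b=\mu\eps^2\in[\eps^2,1]$. Then
\begin{align*}
|S_\lambda(\ii\omega)|^{-2}&=(1-x)^2+2bx-\eps^2x^2\\
&\geq b+(1-b)(1-x)^2\geq b.
\end{align*}
Hence $\lambda\|S_\lambda\|_\infty\leq\lambda_N$. Since $Ke^{At}B=2(\sinh t+\eps\cosh t)/\lambda_2$, we also have
\[
\int_0^{0.4\eps}|Ke^{At}B|dt\leq\frac{2(e^{0.4}-1)}{\lambda_N}<\frac{0.99}{\lambda_N}.
\]
So Lemma \ref{L-small gain} applies with $\sqrt\beta=0.99/\lambda_N$. Conversely, for any gain, $\tr\Phi_\lambda=2\cosh T-\lambda\tr\Gamma$ must lie in $(-2,2)$ at $\lambda=\eps^2$ and at $\lambda=1$. This gives $\tanh(T/2)<\eps$. On every graph as in Assumption \ref{A-main} with $\kappa>1$, we conclude that
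\[
0.4\,\kappa^{-1/2}\leq\tau^*\leq2\artanh(\kappa^{-1/2}).
\]

Now take a path with weights $\pm1$ and $N$ divisible by $3$, so that $1$ and $3$ are Laplacian eigenvalues. By \eqref{E-derivative}, the determinant of the mode with Laplacian eigenvalue $\lambda$ has the form $1-T(KB)\lambda+c_2\lambda^2$. Its modulus must be less than one at $\lambda=1$ and $\lambda=3$. Eliminating $c_2$ gives $T(KB)<3$. A Riccati gain has $KB\geq1/\lambda_2$, so it cannot guarantee more than $3\lambda_2\leq3\pi^2/N^2$. The gain above guarantees $\pi/(5N)$. For $N=600$, these values are about $8.2\times10^{-5}$ and $1.05\times10^{-3}$.

\textit{2) The effect of a stable mode.} Consider controllable second-order agents with the eigenvalues $1$ and $\theta-1$, where $|\theta|<1$. They all have the same unstable part, and $\tr A=\theta$. On long paths with weights $\pm1$, Theorem \ref{T-main} gives, uniformly in $\theta$,
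\[
\tau^*\asymp\frac1{N+N^2\max\{\theta,0\}}.
\]
So the unstable eigenvalues alone do not determine the order of $\tau^*$.

\textit{3) Every exponent occurs.} Consider the scalar equations $y_i^{(n)}=y_i+u_i$. The eigenvalues of $A$ are the $n$th roots of unity. Hence $\ell=n$ if $n$ is odd and $\ell=\infty$ if $n$ is even. On long paths with weights $\pm1$, Corollary \ref{C-ladder} gives
\[
\tau^*\asymp\begin{cases}N^{-1-1/n},&n\text{ odd},\\N^{-1},&n\text{ even}.\end{cases}
\]

\section{Conclusion}
We determined the order of the best MIET that a common static gain can guarantee for controllable, exponentially unstable agents with a cyclic matrix. The result holds on connected, undirected, balanced graphs with a $q$-dense spectrum and a large eigenratio, among triggering rules that tolerate early broadcasts. The order is set by the odd traces of the agent matrix, and a local integral trigger attains it. We have not determined the order for general non-cyclic agents with $\tr A\leq0$. Our upper bounds do not cover directed graphs, agent-dependent or time-varying gains, or triggers that depend on exact timing.

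\end{document}
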